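\documentclass{siamart1116}

\usepackage{amsfonts,mathtools,bm}

\newsiamremark{example}{Example}
\newsiamremark{remark}{Remark}

\def\bbE{\mathbb{E}}
\def\bbI{\mathbb{I}}
\def\bbN{\mathbb{N}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\calI{\mathcal{I}}
\def\calM{\mathcal{M}}
\def\calY{\mathcal{Y}}
\def\bsX{\bm{X}}
\def\bsB{\bm{B}}
\def\bsG{\bm{G}}
\def\d{\mathrm{d}}
\def\vphi{\varphi}
\def\defeq{\doteq}
\def\given{\,|\,}
\def\tv{\mathrm{tv}}

\title{Filter Stability and Particle Smoothing for SPDEs with Additive White Noise, Uniformly over Linear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Filtering Uniformly over Linear Observations}{}

\begin{document}

\maketitle

\begin{abstract}
We consider a semilinear stochastic partial differential equation with additive non-degenerate noise, observed through linear functionals with Gaussian errors. For a locally bounded nonlinearity, and under a Lyapunov condition, we prove that the conditioned signal forgets its past exponentially fast. The constants do not depend on the number of observations, their times, their locations or their precision. Infinitely many noiseless observations are allowed. When in addition the nonlinearity is bounded and the linear part is stable, we construct a particle filter with error $O(N^{-1/2})$ for $N$ particles, uniformly in time and over all finite sets of observations with positive, arbitrarily small, noise. For smoothing over a horizon $T$, of order $T^{1+\delta}$ particles suffice. Errors are averaged over data drawn from the model. Both results come from a rotation acting on three independent samples of the posterior. We apply them to reaction-diffusion equations in one space dimension.
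\end{abstract}

\begin{keywords}
Filtering, Smoothing, Filter stability, Particle filter, Stochastic partial differential equations.
\end{keywords}

\section{Introduction}

In the linear Gaussian setting of Kalman \cite{kalman}, additional or more precise observations only make the linear algebra larger. For nonlinear signals one usually relies on Monte Carlo methods, and for these, informative data are an obstacle. The sample size needed by importance sampling can grow exponentially with the number of observations, and it diverges as the observation noise vanishes \cite{agapiou}. The locally optimal proposal does not in general remove the exponential growth \cite{snyder}. The difficulty is most severe for infinite dimensional signals, since there is then no limit to the number of components that can be measured.

To fix ideas, let the signal solve the stochastic partial differential equation (SPDE)
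\begin{equation}\label{eq:SPDE}
\frac{\partial u}{\partial t}=\frac{\partial^2u}{\partial z^2}+a_0u+f(u)+\frac{\partial W}{\partial t},\qquad u(t,0)=u(t,1)=0,
\end{equation}
driven by space-time white noise. Suppose that we record $Y_j=u(t_j,z_j)+\sigma_j\epsilon_j$, where the $\epsilon_j$ are independent standard Gaussian variables. We call the collection of times, sensors and noise levels the \emph{design}. The aim is to integrate with respect to the conditional law of $u$ given the data.

Crisan, Del Moral, Houssineau and Jasra \cite{cdhj} use a problem of this type to motivate unbiased multi-index Monte Carlo. Their method addresses the discretization bias, and it accounts for the data by weighting samples of the prior with the likelihood. Their experiment involves twelve scalar observations, and the standard deviation of the noise is multiplied by four inside the algorithms to make estimation easier. This raises the question studied here: can a nonlinear SPDE be filtered and smoothed with a number of samples that does not depend on the design?

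Several particle methods for SPDEs steer the particles towards the data and correct with a Girsanov weight \cite{llopis,singh,guided}. The closest to ours is that of Pieper-Sethmacher, Avitabile and van der Meulen \cite{guided}, where the guide is computed from a linear equation. To our knowledge, no error bound that is uniform over designs is available for these methods. The local particle filters of \cite{local} have dimension-free errors, but under mixing assumptions and two-sided bounds on the local likelihoods.

Over long horizons one must also know that the exact filter forgets its past \cite{dmg}. Rates that hold regardless of the observations are known under uniform mixing conditions on the signal between two observations \cite{atar,cl}, which fail for \cref{eq:SPDE}. Other quantitative results use convexity \cite{stannat}, or conditions on the likelihood \cite{gerber}. In infinite dimension, Tong and van Handel \cite{tvh} prove stability for a large class of ergodic SPDEs, without a rate and for non-degenerate observations. Some restriction is needed. Stability can fail for noiseless observations, and Rebeschini and van Handel \cite{phase} show that it can fail for noisy observations when there are infinitely many of them. These two regimes are the limits of the designs that we wish to cover.

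\subsection{Contribution and Structure}

We work with semilinear equations whose noise is additive and non-degenerate, whose nonlinearity is locally bounded, and which satisfy a Lyapunov condition. Observations are linear with Gaussian errors. The main results are as follows.
\begin{enumerate}
\item The conditioned signal forgets its past exponentially fast in mean total variation, with constants that depend on the signal alone (\cref{thm:forget}). Any countable design is allowed, with or without noise. The result covers the stochastic Allen--Cahn equation. It fails in general for nonlinear observations, for multiplicative noise and for degenerate signal noise (\cref{rem:sharp}).
\item Suppose also that the nonlinearity is bounded, the linear part is stable and the initial state is known. For every finite design with positive noise levels, a particle smoother with a fixed lookahead has error $O(\sqrt{T/N})$ once $N\geq T^{1+\delta}$ (\cref{thm:smoother}). A restarted version approximates the filter with error $O(N^{-1/2})$ at all times (\cref{thm:filter}). The errors are averaged over the data, and neither the constants nor the lookahead depend on the design.
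\item For \cref{eq:SPDE} with $f$ bounded and Lipschitz and $a_0<\pi^2$, the discretization error is also uniform over these designs. This gives an algorithm of polynomial cost, and an unbiased estimator of the filter with uniformly bounded mean square. The expected cost of the latter is infinite.
\end{enumerate}

The proofs rest on one observation. Take three independent samples of the posterior and view them as a single path with three components. Rotations about the axis $(1,1,1)$ preserve the product of the three likelihoods, whatever the design, and the angle may depend on time. The nonlinear dynamics are not invariant under general rotations. They are invariant under a third of a turn, however, because that only permutes the samples. By turning through this angle on a time interval, we attach the past of one sample to the future of another. The price is a change of measure that is local in time and does not involve the data.

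Slowly varying rotations, and the device of comparing a rotation with its inverse, come from Pfister's proof of the Mermin--Wagner theorem \cite{pfister}. Independent copies of a posterior are a standard tool in the statistical physics of inference \cite{nishimori}. The algorithm combines known ingredients: a conditioned Gaussian reference measure \cite{hsv} and lookahead \cite{dbs,lookahead}. Our contribution is the use of the rotation in filtering, and the uniform bounds that follow from it.

\Cref{sec:prelim} introduces the model and the rotation. The main results are stated and proved in \cref{sec:theory}. \Cref{sec:appl} treats examples and discretization, and \cref{sec:summary} concludes.

\section{Notation and Preliminary Results}\label{sec:prelim}

Let $H$ be a real separable Hilbert space with norm $|\cdot|$, and let $E\subset H$ be a separable Banach space with norm $\|\cdot\|\geq|\cdot|$. The signal solves
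\begin{equation}\label{eq:signal}
\d X_t=\big(AX_t+F(X_{[t]})\big)\d t+\d W_t,\qquad X_0\sim\nu,
\end{equation}
where $W$ is a cylindrical Wiener process on $H$. Either $[t]=t$, or $[t]=\tau\lfloor t/\tau\rfloor$ with $1/\tau\in\bbN$. The second case is included to cover time discretizations. We assume the following throughout.
\begin{itemize}
\item[(A1)] $A$ generates a strongly continuous semigroup on $H$, which restricts to one on $E$. We have $\int_0^1\|e^{tA}\|_{\mathrm{HS}}^2\d t<\infty$, and $W_A(t)\defeq\int_0^te^{(t-s)A}\d W_s$ has continuous paths in $E$. The map $F:E\to H$ is Borel, and $|F(x)|\leq M(R)<\infty$ for $\|x\|\leq R$. From every $x\in E$, \cref{eq:signal} has a mild solution, on some probability space, with continuous paths in $E$.
\item[(A2)] There are a Borel function $V:E\to[1,\infty)$ and constants $\kappa\in(0,1)$ and $K$ such that, for all $x\in E$,
\[
\bbE_xV(X_1)\leq\kappa V(x)+K,\qquad \bbE_x\sup_{t\leq1}\|X_t\|\leq KV(x).
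\]
\end{itemize}

A \emph{design} is a finite or countable family of triples $(t_j,\ell_j,\sigma_j)$ with $t_j>0$, $\ell_j\in E^*$ and $\sigma_j\geq0$. The observations are
\[
Y_j=\ell_j(X_{t_j})+\sigma_j\epsilon_j,
\]
where the $\epsilon_j$ are standard Gaussian, independent of each other and of $X$. They generate the $\sigma$-field $\calY$, and those with $t_j\leq t$ generate $\calY_t$. A design is \emph{regular} if it is finite and every $\sigma_j$ is positive. In that case the likelihood of the data up to time $t$ is proportional to
\[
g_t(x)\defeq\exp\Big(-\sum_{j\,:\,t_j\leq t}\frac{(Y_j-\ell_j(x_{t_j}))^2}{2\sigma_j^2}\Big).
\]
The symbols $\bbP$, $\bbE$ and $\|\cdot\|_p$ refer to the joint law of the signal, the data and any randomness used by an algorithm. We write $\mu(\psi)=\int\psi\,\d\mu$ and $\|\mu\|_{\tv}=\sup_{|\psi|\leq1}|\mu(\psi)|$.

We realise $X$ on $C([0,\infty);E)$ with its natural filtration $(\calF_t)$. Let $P$ be its law and $Q$ its law when $F=0$. Under $Q$, the relation
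\[
\langle B_t,e\rangle=\langle X_t-X_0,e\rangle-\int_0^t\langle X_s,A^*e\rangle\d s,\qquad e\in D(A^*),
\]
defines a cylindrical Wiener process $B$. We use Girsanov's theorem \cite[Chapter~10]{dpz} in the following form. Let $b$ be a progressive $H$-valued drift that is bounded on bounded sets of paths. Then a continuous $E$-valued solution of \cref{eq:signal}, with $b_t$ in place of $F(X_{[t]})$, has on $\calF_t$ the density $\exp(\int_0^t\langle b,\d B\rangle-\frac12\int_0^t|b|^2\d s)$ with respect to $Q$. This follows from the bounded case by stopping on exit from a ball, since the exit times tend to infinity on every path.

In particular, $P$ is unique, $X$ is Markov at integer times, and $P=G_1\cdots G_T\,Q$ on $\calF_T$ for $T\in\bbN$, where $I_k\defeq[k-1,k]$ and
\[
G_k\defeq\exp\Big(\int_{I_k}\langle F(X_{[t]}),\d B_t\rangle-\frac12\int_{I_k}|F(X_{[t]})|^2\d t\Big).
\]
We fix a version of $G_k$ that depends only on the path on $I_k$. If $|b|\leq M$ and $b$ vanishes outside a deterministic set of times of length $n$, then for all $r\in\bbR$,
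\begin{equation}\label{eq:moments}
\bbE\exp\Big(r\int\langle b,\d W\rangle\pm\frac r2\int|b|^2\d t\Big)\leq e^{(r^2+|r|)M^2n/2}.
\end{equation}

We now define the rotation. Triples of paths on a finite time interval are written $\bsX=(X^1,X^2,X^3)$, with indices modulo $3$. For a function $G$ of one path, $\bsG\defeq G(X^1)G(X^2)G(X^3)$. Put $\vartheta\defeq2\pi/3$. Let $J$ be the antisymmetric $3\times3$ matrix of norm one that generates the rotations about $(1,1,1)$, oriented so that $(e^{\vartheta J}v)^i=v^{i+1}$. For a continuous piecewise linear function $\theta$ with $\theta(0)=0$, set
\[
(S_\theta\bsX)_t\defeq e^{\theta(t)J}\bsX_t,\qquad
\calE_\theta\defeq\exp\Big(-\int\dot\theta\,\langle J\bsX,\d\bsB\rangle-\frac12\int\dot\theta^2|J\bsX|^2\d t\Big).
\]

\begin{lemma}\label{lem:rotation}
Fix a regular design and the data. Let $\pi\propto g_tG\,Q$ be a probability measure, with $G>0$. Then, for every non-negative or bounded $\Psi$,
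\begin{equation}\label{eq:rotation}
\pi^{\otimes3}\big((\Psi\circ S_\theta)\,\rho_\theta\big)=\pi^{\otimes3}(\Psi),\qquad
\rho_\theta\defeq\calE_\theta\,\frac{\bsG\circ S_\theta}{\bsG}.
\end{equation}
\end{lemma}

\begin{proof}
Under $Q^{\otimes3}$, let $\bsX'=S_{-\theta}\bsX$. The product rule, applied after pairing with $e\in D(A^*)$, gives
\[
\d\bsX'=(A\bsX'-\dot\theta J\bsX')\d t+e^{-\theta J}\d\bsB,\qquad\bsX'_0=\bsX_0.
\]
The last term is the increment of a cylindrical Wiener process on $H^3$. Hence $\bsX'$ has law $\calE_\theta Q^{\otimes3}$, and so $Q^{\otimes3}((\Psi\circ S_\theta)\calE_\theta)=Q^{\otimes3}(\Psi)$.

The product $\bm g_t$ of the three likelihoods is a function of the Euclidean distances between $(Y_j,Y_j,Y_j)$ and $(\ell_j(X^i_{t_j}))_{i=1,2,3}$. As $\ell_j$ is linear, $S_\theta$ rotates the second vector about an axis that contains the first. Thus $\bm g_t\circ S_\theta=\bm g_t$. Replacing $\Psi$ by $\Psi\bm g_t\bsG$ gives the result.
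\end{proof}

The maps $S_\theta$ commute, and they preserve the null sets of $Q^{\otimes3}$. Identities between functions of $\bsX$ are understood outside such sets. We also need a standard consequence of (A2).

\begin{lemma}\label{lem:occupation}
There are $R,c,C>0$, depending only on $\kappa$ and $K$, such that the variables $\chi_k\defeq\bbI\{\sup_{t\in I_k}\|X_t\|>R\}$ satisfy, for all integers $s\geq0$ and $m\geq1$,
\[
\bbP(\chi_{s+1}+\dots+\chi_{s+m}\geq m/12)\leq C\nu(V)e^{-cm}.
\]
\end{lemma}

\begin{proof}
Define $a>0$ by $e^{2a}(1+\kappa)=2$, and put $c=a/24$. Choose $b>0$ with $1+K/b\leq e^c$. Let $\bar V=V+b$ and $v=2(K+b)/(1-\kappa)$, and choose $R$ with $1+e^{2a}Kv/R\leq e^c$.

If $V(x)\geq v$, then $\bbE_x\bar V(X_1)\leq e^{-2a}\bar V(x)$. Otherwise $\bbE_x\bar V(X_1)\leq e^c\bar V(x)$ and $\bbE_xe^{2a\chi_1}\leq e^c$. In both cases the Cauchy--Schwarz inequality gives
\[
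\bbE_x\big[e^{a\chi_1}\bar V(X_1)^{1/2}\big]\leq e^c\,\bar V(x)^{1/2}.
\]
Iterating, and using $\bbE V(X_s)\leq\nu(V)+K/(1-\kappa)$, we get $\bbE e^{a(\chi_{s+1}+\dots+\chi_{s+m})}\leq C\nu(V)e^{cm}$. Markov's inequality completes the proof.
\end{proof}

\section{Main Theoretical Results}\label{sec:theory}

\subsection{Forgetting}

For integers $0\leq s\leq t$, the dependence of the future on the past, given all the data, is measured by
\[
\beta(s,t)\defeq\bbE\big\|\bbP(X_{[t,\infty)}\in\cdot\given\calF_s\vee\calY)-\bbP(X_{[t,\infty)}\in\cdot\given\calY)\big\|_{\tv}.
\]

\begin{theorem}\label{thm:forget}
Assume (A1) and (A2). There are $C,\gamma>0$, depending only on $\kappa$, $K$ and $M(\cdot)$, such that for every initial law and every design,
\[
\beta(s,t)\leq C\nu(V)e^{-\gamma(t-s)}.
\]
\end{theorem}

\begin{remark}
The design need not be stationary in time. For \cref{eq:SPDE}, it may reveal the solution exactly on an arbitrary deterministic subset of space-time, since it is enough to observe a countable dense part of that set.
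\end{remark}

\begin{proof}
We may assume $m\defeq t-s\geq1$. In the first three steps the design is regular, and we work on $[0,T]$ for an integer $T\geq t$ beyond the last observation.

Let $\mu$ be the law of $(Y,\bsX)$, where $Y$ is distributed as the data and, given $Y$, the three paths are independent samples of the posterior. Under $\mu$, each $X^i$ has law $P$. Averaging \cref{eq:rotation} over the data shows that it holds for $\mu$, with $G=G_1\cdots G_T$.

Let $\theta_k$ be equal to $0$ before $I_k$, equal to $\vartheta$ after $I_k$, and linear on $I_k$. Write $S_k$, $\calE_k$ and $\rho_k$ for the corresponding objects. On $I_j$ with $j\neq k$, the map $S_k$ is either the identity or a cyclic permutation, and both preserve $\bsG_j$ and $\calE_j$. Therefore
\begin{equation}\label{eq:local}
\rho_k=\calE_k\,\frac{\bsG_k\circ S_k}{\bsG_k},\qquad\rho_k\circ S_j=\rho_k\quad(j\neq k).
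\end{equation}
For the same reason, if $\theta=\sum_{k\in\calI}\theta_k$, then $\rho_{\pm\theta}=\prod_{k\in\calI}\rho_{\pm\theta_k}$, and $\bsG_k\circ S_{\pm\theta}=\bsG_k\circ S_{\pm\theta_k}$ for $k\in\calI$.

\emph{Step 1: each interval contributes a contraction.} Let $|\psi|\leq1$ and $\omega=e^{\mathrm i\vartheta}$. Define
\[
\Psi_i\defeq\psi\big(Y,X^1_{[0,s]},X^{1+i}_{[t,T]}\big),\qquad\Phi\defeq\Psi_0+\omega^{-1}\Psi_1+\omega^{-2}\Psi_2.
\]
Since $\mu(\Psi_1)=\mu(\Psi_2)$, we have $\mu(\Phi)=\mu(\Psi_0)-\mu(\Psi_1)$. The supremum of this difference over $\psi$ and $T$ is $\beta(s,t)$. For $s<k\leq t$ we have $\Psi_i\circ S_k=\Psi_{i+1}$, so that $\Phi\circ S_k=\omega\Phi$.

Put $\alpha_k=1\wedge\rho_k$ and $\alpha_k'=(\alpha_k/\rho_k)\circ S_k^{-1}$. Both take values in $[0,1]$. If $\Phi'$ is bounded and $\Phi'\circ S_k=\omega\Phi'$, then \cref{eq:rotation} gives $\mu(\Phi'\alpha_k')=\omega\mu(\Phi'\alpha_k)$. Hence
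\[
\mu(\Phi')=\mu(\Phi'D_k),\qquad D_k\defeq1-\tfrac12\alpha_k'+\tfrac12\omega\alpha_k.
\]
With $v=1-\alpha_k'/2\in[1/2,1]$,
\[
|D_k|^2=v^2-\tfrac12v\alpha_k+\tfrac14\alpha_k^2\leq1-\tfrac12\alpha_k+\tfrac14\alpha_k^2\leq e^{-\alpha_k/4}.
\]
By \cref{eq:local}, $D_k\circ S_j=D_k$ for $j\neq k$. The factors $D_k$ can therefore be inserted one after another, which yields
\begin{equation}\label{eq:contraction}
|\mu(\Phi)|=|\mu(\Phi D_{s+1}\cdots D_t)|\leq3\,\mu\Big(\exp\Big(-\frac18\sum_{k=s+1}^t(1\wedge\rho_k)\Big)\Big).
\end{equation}

\emph{Step 2: the $\rho_k$ are rarely small.} The joint law of the three paths depends on the design, so we use only its marginals and \cref{eq:rotation}. Take $R$ from \cref{lem:occupation}. Let $\Omega_k$ be the event that all three paths have norm at most $R$ throughout $I_k$, and let $\Omega_k'$ be the same event with $3R$. Every $S_\theta$ maps $\Omega_k$ into $\Omega_k'$. Fix $\calI\subset\{s+1,\dots,t\}$, let $\theta=\sum_{k\in\calI}\theta_k$, and let all products run over $k\in\calI$.

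Define $\bar G_k$ as $G_k$, with $F$ replaced by $\bar F=F\,\bbI\{\|\cdot\|\leq3R\}$. Then $\bar G_k(X^i)=G_k(X^i)$ on $\Omega_k'$. Under $P$ we have $\log\bar G_k=\int_{I_k}\langle\bar F,\d W\rangle+\frac12\int_{I_k}|\bar F|^2\d t$. H\"older's inequality and \cref{eq:moments} give, for $n\in\{-2,-1,4\}$,
\begin{equation}\label{eq:Gn}
\mu\Big(\prod\bsG_k^n\,\bbI_{\Omega_k'}\Big)\leq P\Big(\prod\bar G_k^{3n}\Big)\leq C^{|\calI|}.
\end{equation}
Apply \cref{eq:rotation} with $\theta$ to the integrand on the left for $n=-2$. This gives
\[
\mu\Big(\prod a_k\bbI_{\Omega_k}\Big)\leq C^{|\calI|},\qquad a_k\defeq\frac{\calE_k}{\bsG_k\cdot(\bsG_k\circ S_k)}.
\]
Next apply it with $-\theta$ for $n=-1$, to get $\mu(\prod\calE_{-\theta_k}\bsG_k^{-1}\bbI_{\Omega_k})\leq C^{|\calI|}$. The stochastic integrals cancel in the product $\calE_k\calE_{-\theta_k}$, which is at least $e^{-3\vartheta^2R^2}$ on $\Omega_k$. Thus, with a larger $C$,
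\[
\mu\Big(\prod b_k\bbI_{\Omega_k}\Big)\leq C^{|\calI|},\qquad b_k\defeq\frac1{\calE_k\bsG_k}.
\]
Now $\rho_k^{-1}=a_kb_k^2\bsG_k^4$. By H\"older's inequality with exponents $4,2,4$, and \cref{eq:Gn} for $n=4$,
\begin{equation}\label{eq:rho}
\mu\Big(\prod\rho_k^{-1/4}\,\bbI_{\Omega_k}\Big)\leq C^{|\calI|}.
\end{equation}

\emph{Step 3: counting intervals.} By \cref{eq:rho}, the probability that $\Omega_k\cap\{\rho_k<\delta\}$ occurs for at least $m/4$ indices $k\in\{s+1,\dots,t\}$ is at most $2^m(C\delta^{1/4})^{\lceil m/4\rceil}$. Choose $\delta\in(0,1)$ so that this is at most $2^{-m}$ for every $m$. By \cref{lem:occupation}, applied to each path, $\Omega_k$ occurs for at least $3m/4$ indices, except with probability $3C\nu(V)e^{-cm}$. Outside these two exceptional events, the sum in \cref{eq:contraction} is at least $\delta m/2$. Hence
\[
\beta(s,t)\leq3\big(e^{-\delta m/16}+2^{-m}+3C\nu(V)e^{-cm}\big).
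\]

\emph{Step 4: general designs.} The quantity $\beta(s,t)$ is the supremum of
\begin{equation}\label{eq:partition}
\sum_{i,i'}\bbE\big|\bbP(\mathsf A_i\cap\mathsf B_{i'}\given\calY)-\bbP(\mathsf A_i\given\calY)\bbP(\mathsf B_{i'}\given\calY)\big|
\end{equation}
over finite partitions $(\mathsf A_i)$ in $\calF_s$ and $(\mathsf B_{i'})$ in $\sigma(X_{[t,\infty)})$. Realise the $j$th observation error as $\zeta_j(\sigma_j^2)$, where the $\zeta_j$ are independent Brownian motions, and let
\[
\calY^n\defeq\sigma\big(\ell_j(X_{t_j})+\zeta_j(v)\,:\,j\leq n,\ v\geq\sigma_j^2+1/n\big).
\]
By independence of increments, conditioning $X$ on $\calY^n$ is the same as conditioning on a regular design with variances $\sigma_j^2+1/n$. The bound therefore holds for \cref{eq:partition} with $\calY^n$ in place of $\calY$. The $\calY^n$ increase to the $\sigma$-field generated by $\calY$ and the increments of each $\zeta_j$ after $\sigma_j^2$. These increments are independent of $(X,Y)$, so martingale convergence transfers the bound to $\calY$.
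\end{proof}

Let $\Pi_k^\nu=\bbP_\nu(X_k\in\cdot\given\calY_k)$ denote the filter computed from the initial law $\nu$.

\begin{corollary}\label{cor:stability}
Assume (A1), (A2) and $\nu(V)+\nu'(V)<\infty$. Consider any design for which the law of the data under $\nu$ is absolutely continuous with respect to their law under $\nu'$, as is always the case if $\nu\ll\nu'$. Then
\[
\limsup_{k\to\infty}\frac1k\log\|\Pi_k^\nu-\Pi_k^{\nu'}\|_{\tv}\leq-\gamma\qquad\bbP_\nu\text{-almost surely}.
\]
\end{corollary}

\begin{proof}
Let $\bar\nu=(\nu+\nu')/2$ and $\phi=\d\nu/\d\bar\nu\leq2$. Bayes' formula gives
\[
\bbE_{\bar\nu}[\phi(X_0)\given\calY_k]\,(\Pi_k^\nu-\Pi_k^{\bar\nu})
=\bbE_{\bar\nu}\big[\phi(X_0)\big(\bbP_{\bar\nu}(X_k\in\cdot\given\calF_0\vee\calY_k)-\Pi_k^{\bar\nu}\big)\,\big|\,\calY_k\big].
\]
Apply \cref{thm:forget} to the observations made up to time $k$. It shows that $\bbE_\nu\|\Pi_k^\nu-\Pi_k^{\bar\nu}\|_{\tv}\leq2C\bar\nu(V)e^{-\gamma k}$, and the same holds with $\nu'$ in place of $\nu$. The Borel--Cantelli lemma and absolute continuity give the result.
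\end{proof}

\begin{remark}\label{rem:sharp}
None of the three structural hypotheses can simply be dropped. Let $\d Z=-Z\,\d t+\d W$ be a stationary complex Ornstein--Uhlenbeck process. It never vanishes, so the path of $Z^2$ determines that of $Z$ up to one global sign. Observe one of the following without noise at all positive rational times:
\begin{itemize}
\item $Z^2$ itself (a nonlinear observation);
\item the component $U$ of the signal $(Z,U)$, where $\d U=(Z^2-U)\d t$ and $U_0=0$ (degenerate signal noise);
\item the component $U=(U_1,U_2)$, where $\d U_i=-U_i\,\d t+(2+\tanh v_i)\d W_i'$, $U_0=0$, $v_1+\mathrm iv_2=Z^2$ and $W'$ is independent of $Z$ (multiplicative noise).
\end{itemize}
In each case the data determine $Z^2$, in the last one through the quadratic variation. The model is invariant under $Z\mapsto-Z$, so the posterior gives probability $1/2$ to each sign. Since $Z_0$ reveals the sign, $\beta(s,t)=1$ for all $s\leq t$.
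\end{remark}

\subsection{Error of the particle smoother}

For the rest of this section we add the following assumption.
\begin{itemize}
\item[(A3)] We have $|F|\leq M$, and $|e^{tA}x|\leq e^{-\lambda t}|x|$ for some $\lambda>0$. The initial state $X_0=x_0$ is deterministic.
\end{itemize}
Constants may now depend on $A$, $M$, $\kappa$, $K$, $V$ and $x_0$, and on the parameters $p$, $\delta$ and $L$ below. They never depend on the design, the horizon, the number of particles or $\tau$.

Fix a horizon $T\in\bbN$ and a regular design with times in $(0,T]$, and let $\pi$ be the posterior. We switch off the nonlinearity after time $T$, so that $G_k=1$ for $k>T$. For $\calI\subset\bbN$, let $P^{\calI}=\prod_{k\in\calI}G_k\,Q$. This is the law of the signal when $F$ acts only on the intervals $I_k$ with $k\in\calI$. Under $P^{\calI}$ we have $|X_t|\leq|x_0|+M/\lambda+|W_A(t)|$, and the covariance of $W_A(t)$ has bounded trace. Hence there is $c_0>0$ such that
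\begin{equation}\label{eq:gauss}
\sup_{\calI,t}P^{\calI}\big(e^{c_0|X_t|^2}\big)\leq C.
\end{equation}

Given a lookahead $L\in\bbN$, define the intermediate distributions
\[
\pi_k\propto g_{k+L}\,G_1\cdots G_{k-1}\,Q,\qquad1\leq k\leq T+1.
\]
Thus $\pi_k$ uses the nonlinearity up to time $k-1$ and the data up to time $k+L$, and $\pi_{T+1}=\pi$.

At step $k$ a particle is a value of $\xi_{1:k}=(\xi_1,\dots,\xi_k)$. Here $\xi_k$ is a family of $\calF_k$-measurable variables, jointly Gaussian with $X$ under $Q$, such that $G_k$ is a function of $\xi_{1:k}$. We take $\xi_{T+1}$ to be empty and write $\calG_k=\sigma(\xi_{1:k})$. One choice is $\xi_k=X_{I_k}$. A finite dimensional choice is given in \cref{ssec:implementation}.

The algorithm starts with $N$ independent samples of $\xi_1$ from $Q(\cdot\given\calY_{1+L})$. For $k=1,\dots,T$, it generates $N$ new particles independently, each as follows.
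\begin{enumerate}
\item Select a current particle with probability proportional to
\begin{equation}\label{eq:weight}
G_k\times p_Q\big((Y_j)_{k+L<t_j\leq k+L+1}\,\big|\,\xi_{1:k},\calY_{k+L}\big),
\end{equation}
where $p_Q$ is the conditional density in the linear model.
\item Extend it by a sample of $\xi_{k+1}$ from $Q(\cdot\given\xi_{1:k},\calY_{k+L+1})$.
\end{enumerate}
All these conditional laws are Gaussian. Let $\pi_k^N$ be the empirical measure of the particles at step $k$. The output is $\pi^N\defeq\pi_{T+1}^N$.

For $s\leq k$, let $w_{s,k}$ be the density of $\pi_k$ with respect to $\pi_s$ on $\calG_s$. By Bayes' formula, \cref{eq:weight} is proportional to $w_{k,k+1}$, and the extension is drawn from $\pi_{k+1}(\cdot\given\calG_k)$. The next proposition says that the weights do not degenerate, whatever the design.

\begin{proposition}\label{prop:weights}
Assume (A1) and (A3). For every integer $p\geq2$ there is $L_p$ such that, if $L\geq L_p$, then for every regular design,
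\[
\bbE\,\pi_s(w_{s,k}^p)\leq C,\qquad1\leq s\leq k\leq T+1.
\]
\end{proposition}

\begin{proof}
Let $s<k$. Split the density of $\pi_k$ with respect to $\pi_s$ into the factors
\[
\Gamma\defeq\prod_{j=s}^{(k-1)\wedge(s+L)}G_j,\qquad
\Lambda\propto\frac{g_{k+L}}{g_{s+L}}\prod_{j=s+L+1}^{k-1}G_j,
\]
with $\Lambda$ normalised by $\pi_s(\Lambda)=1$. Put $\pi'=\Lambda\pi_s$, so that $\pi_k=\Gamma\pi'/\pi'(\Gamma)$. The factor $\Lambda$ may be very irregular, but it depends only on the path after time $s+L$.

Let $v$ be the density of $\pi'$ with respect to $\pi_s$ on $\calF_s$. The density of $\pi_k$ with respect to $\pi_s$ on $\calF_s$ is then $v\,\pi'(\Gamma\given\calF_s)/\pi'(\Gamma)$, and $w_{s,k}$ is its conditional expectation given $\calG_s$. With $q=2p-1$, the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:split}
\pi_s(w_{s,k}^p)\leq\pi'(v^{p-1}\Gamma^p)\,\pi'(\Gamma^{-p})
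\leq\pi_s(v^q)^{1/2}\,\pi'(\Gamma^{2p})^{1/2}\,\pi'(\Gamma^{-p}).
\end{equation}

To bound $v$, let $\theta$ be equal to $0$ before $s$, equal to $\vartheta$ after $s+L$, and linear in between. For $n\in\bbN$, the map $S_{n\theta}$ leaves $\bsG_1,\dots,\bsG_{s-1}$ unchanged, and it turns $\Lambda(X^i)$ into $\Lambda(X^{i+n})$. Let $\bm m=\pi_s\otimes\pi'\otimes\pi_s$. For $\calF_s$-measurable $\psi\geq0$, \cref{lem:rotation} applied to $\pi_s$ gives
\[
\bm m\big(\psi(X^1)\,\calE_{n\theta}\big)=\pi_s^{\otimes3}\big(\psi(X^1)\Lambda(X^{2-n})\big).
\]
Taking $\psi=1$ shows that $\bm m(\calE_{n\theta})=1$ for every $n$. For $n=1$ the right-hand side is $\pi'(\psi)$, and so
\[
v(X^1)=\bm m\big(\calE_\theta\,\big|\,X^1_{[0,s]}\big).
\]
From the definition of $\calE_\theta$ we have $\calE_\theta^q\leq\calE_{2q\theta}^{1/2}\exp(q^2\int\dot\theta^2|J\bsX|^2\d t)$. Since $2\vartheta^2<9$, the Jensen and Cauchy--Schwarz inequalities yield
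\begin{equation}\label{eq:v}
\pi_s(v^q)\leq\bm m(\calE_\theta^q)\leq\pi_s(\Theta)\,\pi'(\Theta)^{1/2},\qquad
\Theta\defeq\exp\Big(\frac{9q^2}{L^2}\int_s^{s+L}|X_t|^2\d t\Big).
\end{equation}

It remains to average over the data. By \cref{eq:split}, \cref{eq:v} and H\"older's inequality, it suffices to bound the fourth moments of $\pi_s(\Theta)$, $\pi'(\Theta)$, $\pi'(\Gamma^{2p})$ and $\pi'(\Gamma^{-p})$.

Each measure $\pi''\in\{\pi_s,\pi'\}$ is the posterior given $\calY_b$ for a prior $P^{\calI}$, with $b=s+L$ and $b=k+L$ respectively. The elements of $\{1,\dots,b\}$ missing from $\calI$ lie in $\{s,\dots,s+L\}\cup\{k,\dots,k+L\}$. By \cref{eq:moments}, the density of $P$ with respect to $P^{\calI}$ on $\calF_b$ therefore has second moment at most $C$ under $P^{\calI}$. Changing measure, and then using Jensen's inequality in the model with prior $P^{\calI}$, we get for $\Xi\geq0$
\[
\bbE\big[\pi''(\Xi)^4\big]\leq C\,P^{\calI}(\Xi^8)^{1/2}.
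\]
For the two powers of $\Gamma$, the right-hand side is bounded by \cref{eq:moments}. For $\Xi=\Theta$ it is bounded by \cref{eq:gauss} and Jensen's inequality in time, provided that $L\geq L_p\defeq72q^2/c_0$.
\end{proof}

\begin{theorem}\label{thm:smoother}
Assume (A1)--(A3). Let $p\geq2$ be an integer and let $\delta>0$. For every sufficiently large $L$ there is $C$ with the following property. For every $T$, every regular design, every $N\geq T^{1+\delta}$, and every $\calG_T$-measurable $\vphi$ with $|\vphi|\leq1$ that depends only on $X_{[T-r,T]}$, where $r\in\{0,\dots,T\}$,
\[
\|\pi^N(\vphi)-\pi(\vphi)\|_p\leq C\sqrt{\frac{r+1}{N}}.
\]
\end{theorem}

\begin{remark}
The case $r=T$ is smoothing of the whole path, and $r=0$ is filtering. No regularity of $\vphi$ is required.
\end{remark}

\begin{proof}
We use the martingale decomposition of unnormalised particle measures \cite{delmoral}, with a truncation. Let $\hat\pi_s$ be the law from which the particles at step $s$ are drawn, given the data and the earlier steps. Put $U_s=\prod_{j<s}\pi_j^N(w_{j,j+1})$, which is determined by the data and the earlier steps. Then $U_1=1$, $\hat\pi_1=\pi_1$ on $\calG_1$, and for $s\geq2$ and $\calG_s$-measurable $\psi$,
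\begin{equation}\label{eq:recursion}
U_s\hat\pi_s(\psi)=U_{s-1}\,\pi_{s-1}^N\big(w_{s-1,s}\,\pi_s(\psi\given\calG_{s-1})\big).
\end{equation}
By induction, $\bbE[U_s\hat\pi_s(\psi)\given\calY]=\pi_s(\psi)$ for $\psi\geq0$.

Let $\phi$ be bounded and $\calG_k$-measurable, possibly depending on the data. Put $\phi_s=w_{s,k}\,\pi_k(\phi\given\calG_s)$. This is the density of $\phi\,\pi_k$ with respect to $\pi_s$ on $\calG_s$, so $w_{s-1,s}\,\pi_s(\phi_s\given\calG_{s-1})=\phi_{s-1}$. By \cref{eq:recursion},
\begin{equation}\label{eq:telescope}
U_k\pi_k^N(\phi)-\pi_k(\phi)=\sum_{s=1}^kU_s(\pi_s^N-\hat\pi_s)(\phi_s).
\end{equation}
Let $\calM_k(\phi)$ be this sum with its $s$th term multiplied by $\bbI\{U_s\leq2\}$. It is a sum of martingale differences. For an integer $q\geq2$, the Marcinkiewicz--Zygmund inequality bounds the $q$th absolute moment of the $s$th term by
\[
CN^{-q/2}\,\bbE\big[\bbI\{U_s\leq2\}U_s^q\,\hat\pi_s(|\phi_s|^q)\big]\leq C2^{q-1}N^{-q/2}\,\bbE\,\pi_s(|\phi_s|^q).
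\]
Burkholder's inequality then gives
\begin{equation}\label{eq:burkholder}
\|\calM_k(\phi)\|_q^2\leq\frac CN\sum_{s=1}^k\big(\bbE\,\pi_s(|\phi_s|^q)\big)^{2/q}.
\end{equation}

Let $\mathsf D$ be the event that $|U_k-1|>1/2$ for some $k\leq T+1$. At the first such $k$ we have $U_k-1=\calM_k(1)$, because $U_s\leq2$ for $s<k$ and the last term of \cref{eq:telescope} vanishes when $\phi=1$. If $L\geq L_q$, then \cref{eq:burkholder} and \cref{prop:weights} give
\[
\bbP(\mathsf D)\leq\sum_{k\leq T+1}2^q\|\calM_k(1)\|_q^q\leq CT(T/N)^{q/2}.
\]
Choose $q\geq(p+2)(1+\delta)/\delta$. Since $N\geq T^{1+\delta}$, we obtain $\bbP(\mathsf D)\leq CN^{-p/2}$.

Now take $k=T+1$ and $\phi=\vphi-\pi(\vphi)$. On $\mathsf D$ the error is at most $2$. Outside $\mathsf D$ it is at most $2|\calM_{T+1}(\phi)|$, by \cref{eq:telescope}. Write $d_s=\pi(\phi\given\calG_s)$, so that $|d_s|\leq2$. If $L\geq L_{2p-1}$, then
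\begin{align*}
\bbE\,\pi_s(|\phi_s|^p)&=\bbE\,\pi\big(w_{s,T+1}^{p-1}|d_s|^p\big)\\
&\leq\big(\bbE\,\pi_s(w_{s,T+1}^{2p-1})\big)^{1/2}\big(\bbE\,\pi(|d_s|^{2p})\big)^{1/2}
\leq C\big(\bbE\,\pi(|d_s|)\big)^{1/2}.
\end{align*}
For $s\leq T-r$, \cref{thm:forget} gives $\bbE\,\pi(|d_s|)\leq\beta(s,T-r)\leq Ce^{-\gamma(T-r-s)}$. There are $r+1$ other values of $s$. The sum in \cref{eq:burkholder}, with $p$ in place of $q$, is therefore at most $C(r+1)$, which completes the proof.
\end{proof}

\subsection{Uniformity in time}

For filtering, the condition $N\geq T^{1+\delta}$ can be removed by discarding old data. Let
\[
m\defeq L+\lceil p\gamma^{-1}\log N\rceil.
\]
If $T\leq m$, run the algorithm above. Otherwise put $a=T-m$, and run it on $[a,T]$ for the signal restarted from $X_a=0$, using only the observations in $(a+L,T]$. Denote the output by $\tilde\pi^N$.

\begin{theorem}\label{thm:filter}
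Assume (A1)--(A3), and let $p\geq2$ be an integer. For every sufficiently large $L$ there is $C$ such that
\[
\|\tilde\pi^N(\vphi)-\pi(\vphi)\|_p\leq\frac C{\sqrt N}
\]
for all $T,N\in\bbN$, every regular design, and every function $\vphi$ of $X_T$ with $|\vphi|\leq1$ that is determined by the variables $\xi$.
\end{theorem}

\begin{proof}
We may assume $N\geq m^2$, since this excludes only finitely many $N$. The case $T\leq m$ then follows from \cref{thm:smoother} with $\delta=1$. Let $T>m$, and let $\tilde\bbE$ and $\tilde\pi$ be the expectation and the posterior in the restarted model.

We first compare the two models by a coupling with change of measure, as in the proof of Harnack inequalities \cite{wang}. Condition on $X_a=x$ and set
\[
\tilde X_t=X_t-\Big(1-\frac{t-a}L\Big)_+e^{(t-a)A}x,\qquad t\geq a.
\]
This process starts at $0$ and equals $X$ from time $a+L$ on. It solves \cref{eq:signal} with an additional drift $b$, which vanishes after $a+L$ and satisfies $|b|\leq2M+|x|/L$. Under the density $D=\exp(-\int\langle b,\d W\rangle-\frac12\int|b|^2\d t)$, it has the law of the restarted signal. Moreover $\bbE[D^{-1}\given X_a=x]\leq\exp(8M^2L+2|x|^2/L)$. For $L\geq2/c_0$, the Cauchy--Schwarz inequality and \cref{eq:gauss} give
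\begin{equation}\label{eq:transfer}
\bbE\,\Xi\leq C(\tilde\bbE\,\Xi^2)^{1/2}
\end{equation}
for every non-negative function $\Xi$ of $X_{[a+L,T]}$, the observation errors and the randomness of the algorithm.

By \cref{eq:transfer} and \cref{thm:smoother}, applied to the restarted model with exponent $2p$,
\begin{equation}\label{eq:restart}
\|\tilde\pi^N(\vphi)-\tilde\pi(\vphi)\|_p\leq CN^{-1/2}.
\end{equation}
Let $\zeta=\bbE[\vphi\given\calF_{a+L}\vee\calY]$. By the Markov property, $\zeta$ is a function of $X_{a+L}$ and the observations in $(a+L,T]$. The same function gives the corresponding conditional expectation in the restarted model. Apply \cref{thm:forget} to each model, and use \cref{eq:transfer} for the restarted one. Since all the variables are bounded, we obtain
\[
\|\pi(\vphi)-\zeta\|_p+\|\tilde\pi(\vphi)-\zeta\|_p\leq Ce^{-\gamma(m-L)/(2p)}\leq CN^{-1/2}.
\]
Together with \cref{eq:restart}, this proves the theorem.
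\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Signals with unbounded nonlinearity}

\Cref{thm:forget} and \cref{cor:stability} apply to the two classes below. A constant factor in front of the noise can be removed by rescaling.

\begin{example}
Let $E=H=\bbR^d$ and $A=0$. Let $F$ be locally Lipschitz, with $\langle F(x),x\rangle\leq c_1-c_2|x|^2$ for some $c_1,c_2>0$. It\^o's formula gives (A1) and (A2) with $V=1+|x|^2$. The Lorenz-96 system with additive noise is of this form.
\end{example}

\begin{example}
In \cref{eq:SPDE}, let $a_0=0$, and let $f$ be locally Lipschitz with $f(v)\operatorname{sign}(v)\leq c_1-c_2|v|$ for some $c_1,c_2>0$. This includes the Allen--Cahn nonlinearity $f(v)=c_3v-v^3$ for any $c_3$. Take $H=L^2(0,1)$, and let $E$ be the space of continuous functions vanishing at $0$ and $1$. Point evaluations belong to $E^*$, and the conditions of (A1) on $A$ are classical \cite{dpz}.

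With $w=\sup_{t\leq1}\|W_A(t)\|$, the functions $\pm(e^{-c_2t}\|x\|+c_1/c_2+w)$ are a supersolution and a subsolution of the equation satisfied by $X-W_A$. The solution is therefore global, and
\[
\|X_t\|\leq e^{-c_2t}\|x\|+c_1/c_2+2w,\qquad t\leq1.
\]
Hence (A2) holds with $V=1+\|x\|$.
\end{example}

\subsection{Implementation for a partially observed SPDE}\label{ssec:implementation}

Consider \cref{eq:SPDE} with $f$ bounded and Lipschitz, $a_0<\pi^2$ and $x_0\in H_0^1(0,1)$. Take $H$ and $E$ as above and $A=\partial_z^2+a_0$. For $1/h\in\bbN$, we discretize the nonlinearity alone, by setting
\[
F^h(x)(z)=f\big(x(h\lfloor z/h\rfloor)\big),\qquad\tau=h^2.
\]
Let $P^h$ be the law of the resulting signal. The linear part is kept exact so that $P^h$ remains close to $P$ in total variation. No design can then distinguish well between them.

Assumptions (A1)--(A3) hold uniformly in $h$. Indeed, $\|e^{tA}x\|\leq Ct^{-1/4}|x|$ for $t\leq1$, so $\bbE_x\sup_{t\leq1}\|X_t-e^{tA}x\|\leq C$ for every drift bounded by $M=\sup|f|$. Thus (A2) holds with $V=1+|x|+c\|x\|$ for small $c>0$.

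Divide $I_k\times[0,1]$ into $h^{-3}$ cells of size $h^2\times h$. For a cell $\Delta$, let $u_\Delta$ be the value of the signal at its first corner, and let $B(\Delta)$ be the integral of $\d B$ over it. In the discretized model,
\[
G_k=\exp\sum_\Delta\Big(f(u_\Delta)B(\Delta)-\frac{h^3}2f(u_\Delta)^2\Big).
\]
We can therefore take $\xi_k=(u_\Delta,B(\Delta))_\Delta$. The test function $\vphi$ is a Borel function of finitely many point values or spatial integrals of the signal, with $|\vphi|\leq1$. These variables are appended to $\xi_T$.

\begin{proposition}\label{prop:discrete}
In this setting, let the data come from the exact equation and let the algorithms use the discretized one. Then \cref{thm:smoother} holds with the bound $C(\sqrt{(r+1)/N}+\sqrt{Th})$, and \cref{thm:filter} holds with the bound $C(N^{-1/2}+\sqrt{h\log(2N)})$. The constants do not depend on $h$.
\end{proposition}

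\begin{proof}
Expand in the sine basis. The eigenvalues of $-A$ are comparable to $n^2$, and $\sum_nn^{-2}(1\wedge n^2h^2)\leq Ch$. Consequently, the increment of $W_A$ between two points of a cell is Gaussian with variance at most $Ch$. The same sum and the Cauchy--Schwarz inequality bound the increments of $e^{tA}x_0$ and of $\int_0^te^{(t-s)A}F(X_s)\d s$ by $C\sqrt h$. For the latter one uses the weight $e^{\lambda(t-s)}$, which makes the bound uniform in $t$. Since $f$ is Lipschitz, Jensen's inequality gives, for some $c>0$,
\[
\bbE\exp\Big(\frac{c\,\Sigma}{Th}\Big)\leq C,\qquad\Sigma\defeq\int_0^T|F^h(X_{[t]})-F(X_t)|^2\d t.
\]

We may assume that $Th$ is below a small constant, since the first claim is otherwise trivial. The density $D=\d P^h/\d P$ is the stochastic exponential of a martingale with bracket $\Sigma$. Hence $\bbE D^n\leq(\bbE e^{(2n^2-n)\Sigma})^{1/2}\leq C$ for $n\in\{-1,2p\}$. The Burkholder--Davis--Gundy inequality gives $\|\log D\|_{2p}\leq C\sqrt{Th}$. Since $|D-1|\leq(1+D)|\log D|$, we obtain $\|D-1\|_p\leq C\sqrt{Th}$.

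The posterior of the discretized model is $\pi^h=D\pi/\pi(D)$. Thus $|\pi^h(\vphi)-\pi(\vphi)|\leq2\pi(|D-1|)$, which has $L^p$ norm at most $C\sqrt{Th}$. Finally, writing $\bbE^h$ for the expectation in the discretized model,
\[
\bbE|\pi^N(\vphi)-\pi^h(\vphi)|^p\leq(\bbE D^{-1})^{1/2}\big(\bbE^h|\pi^N(\vphi)-\pi^h(\vphi)|^{2p}\big)^{1/2}.
\]
\Cref{thm:smoother} applies to the right-hand side, and the first claim follows. For the second, use the first in place of \cref{thm:smoother} in the proof of \cref{thm:filter}, where the horizon is at most $m\leq C\log(2N)$.
\end{proof}

A root mean square error $\varepsilon$ for the filter thus needs $N=O(\varepsilon^{-2})$ particles and $h^{-1}=O(\varepsilon^{-2}\log(1/\varepsilon))$, at any time and for any regular design. The algorithm only conditions a Gaussian vector of dimension $O(mh^{-3}+n)$, where $n$ is the number of observations in the last $m=O(\log(1/\varepsilon))$ units of time. The mean and covariance of this vector are explicit sine series. Treating them as given, and counting operations on real numbers, the cost is polynomial in $n$ and $1/\varepsilon$. It does not otherwise depend on the design or on $T$.

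The remaining bias can be removed by the randomization of \cite{rhee}, applied along a diagonal of the indices $(N,h)$ as in \cite{cdhj}. Let $Z_l$ be the restarted estimate with $p=2$, $N=4^l$ and $h=8^{-l}$, and put $Z_{-1}=0$. Let $\mathsf N$ be independent of everything else, with $\bbP(\mathsf N\geq l)=2^{-l}$.

\begin{corollary}
In the setting of \cref{prop:discrete}, let $\vphi$ be a function of $X_T$. The estimator $Z\defeq\sum_{l=0}^{\mathsf N}2^l(Z_l-Z_{l-1})$ satisfies $\bbE[Z\given\calY]=\pi(\vphi)$ almost surely, and $\bbE Z^2\leq C$ for all $T$ and all regular designs.
\end{corollary}

\begin{proof}
By \cref{prop:discrete}, $\|Z_l-\pi(\vphi)\|_2\leq C2^{-l}$. The term $2^l(Z_l-Z_{l-1})\bbI\{\mathsf N\geq l\}$ therefore has $L^2$ norm at most $C2^{-l/2}$. The series converges in $L^2$, and its conditional expectation telescopes to $\pi(\vphi)$.
\end{proof}

The cost of $Z$ is finite almost surely, but its expectation is infinite.

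\section{Summary}\label{sec:summary}

For semilinear equations with additive non-degenerate noise that satisfy (A1) and (A2), the dynamics guarantee an exponential rate of forgetting that no linear Gaussian design can destroy. Under (A3), the same symmetry gives particle methods whose sample size does not depend on the number or the precision of the observations.

The bounds are averages over data from a correctly specified model. Their constants are large: those of \cref{prop:weights} are exponential in $M^2L$, and none is claimed to be uniform in the size of the spatial domain. We have not tested the algorithms numerically. The argument also needs the nonlinearity to take values in the space $H$ on which the noise is white, so it does not cover the Navier--Stokes signals treated qualitatively in \cite{tvh}. Two questions remain open. One is to obtain particle error bounds for unbounded nonlinearities such as that of Allen--Cahn. The other is to construct an unbiased estimator that is uniform over designs and has finite expected cost.

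\end{document}
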